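# Value Iteration after a Small Perturbation: Smoothed Geometric Convergence in the Discounted and Average-Reward Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Iteration (VI) often converges geometrically even when the discount factor $\gamma$ is close to or equal to one. Existing explanations assume that optimal policies mix, and the resulting rates can be arbitrarily poor. We show that a small random perturbation of the rewards replaces such assumptions. Take any $n$-state Markov decision process or zero-sum stochastic game, with arbitrary action sets, and add independent unimodal noise of density at most $\phi$ to the reward of each state. If the optimal values have span at most $H$, then, except with probability $O(n\phi H/K)$, the span of the value error is at most $K$ times the Bellman residual along the whole run of VI. It follows that *(i)* damped VI converges geometrically with a time constant polynomial in $n\phi H$, uniformly in $\gamma\le 1$, and *(ii)* anchored VI with restarts needs $O(n\phi H)$ iterations per bit of accuracy, which is optimal among averaging methods for $\gamma$ near one. Mixing times, action gaps and transition probabilities do not enter the bounds.

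## 1 Introduction

The classical guarantee for VI has time constant $1/(1-\gamma)$ and gives nothing in the average-reward case. The general guarantees at $\gamma=1$ are sublinear (Lee and Ryu, 2025). Mustafin, Sheng and Baumann (2025) observe that experiments look much better than either bound. They prove geometric convergence in the span seminorm for all $\gamma\le1$ when the optimal policy is unique, unichain and aperiodic. They also argue that this hypothesis is mild in a connected Markov decision process (MDP), because one can add self-loops and perturb the rewards slightly.

That argument gives no control of the rate. Their contraction factor over $n^2$ iterations differs from one by at most $n(\delta' P^*_{\min})^{n^2}$, where $\delta'$ is a normalized action gap and $P^*_{\min}$ is the smallest positive transition probability of the optimal policy. To explain what is observed, one needs to know that the rate is usually *good*.

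A small example shows the difficulty. There are two rooms, and switching rooms pays $0$. Staying in the first room pays $1$. Staying in the second pays $r$, and with a tiny probability $p$ moves the agent to the first. For $r=1-p/2$, the unique optimal policy always stays, and it is unichain and aperiodic. The diameter is $1$ and all action gaps are at least $1/2$. Still, the error of VI after $t$ iterations is $(1-p)^t/2$ (Appendix A). Breaking ties between actions is therefore not enough.

However, the slowly mixing policy solves the Bellman equation only when $|r-1|\le p$. The slower it is, the fewer rewards select it. We show that this trade-off holds in every MDP and every zero-sum stochastic game whose values have bounded span, although there may be exponentially or infinitely many slow policies.

**Contributions.** Let $\phi$ bound the density of the noise and let $H$ bound the span of the optimal values. For an MDP with perturbed rewards in $[0,1]$, the diameter is a valid $H$ for every $\gamma$.

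- We prove that the condition number of the Bellman equation exceeds $K$ with probability at most $68\,n\phi H/K$. This is tight up to the constant.
- For a fixed failure probability, we deduce that damped VI and restarted anchored VI reach span error $\epsilon$ after
$$O\big((n\phi H)^2\log(H/\epsilon)\big)\qquad\text{and}\qquad O\big(n\phi H\log(n\phi H^2/\epsilon)\big)$$
iterations, respectively. A matching lower bound shows that the smoothed cost of one bit of accuracy, for averaging methods, is $\Theta(\min\{1/(1-\gamma),\,n\phi H\})$.
- For finite MDPs and turn-based games with $m$ independently perturbed rewards, these algorithms find an exactly optimal policy in $\mathrm{poly}(m\phi H)$ iterations. The average-optimal policy reaches stationarity in expected time $O(m\phi H)$, in the sense of random target times. It is also discount-optimal once the horizon exceeds a constant times $(m\phi H)^2$.

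**Previous Work.** Schweitzer and Federgruen (1979) established asymptotic geometric convergence of undiscounted VI. Akian et al. (2023) give linear rates for damped VI in games, under irreducibility or unichain assumptions on all strategies. Lee and Ryu (2025) prove rates $O(H/\sqrt t)$ and $O(H/t)$ for damped and anchored VI, and Zurek and Chen (2025) sharpen the multichain theory. Error bounds relating the Bellman residual to the value error also appear in model-free learning (Zurek and Chen, 2026).

Generic uniqueness of the bias vector was studied by Akian, Gaubert and Hochart (2018) and by Hochart (2019), without quantitative bounds. The closest work is by Loff and Skomra (2024, 2026), in the framework of smoothed analysis (Spielman and Teng, 2004). Their first paper bounds a condition number of *deterministic* games and asks about the smoothed complexity of VI. Their second shows that damped and anchored iterations solve deterministic games on any graph in smoothed polynomial time; see also Asadi, Chatterjee and Luo (2026). A deterministic trajectory reaches its cycle within $n$ steps, so the obstruction in our example does not arise there. For stochastic transitions, Christ and Yannakakis (2023) prove superpolynomial smoothed lower bounds for policy iteration. To our knowledge, no smoothed bound of the kind above was known for stochastic transitions.

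Our proof borrows several classical ideas. These are Kemeny's constant (Kemeny and Snell, 1960), the shortest-path reformulation of Bertsekas (1998), the Hardy–Littlewood maximal inequality, and a change of variables modeled on Wegner's (1981) estimate for random Schrödinger operators. Converting an error bound into a linear rate by restarts is standard (e.g., Applegate et al., 2023). The new ingredient is the error bound itself.

## 2 Preliminaries and Problem Statement

**MDP Model.** There are $n$ states and a discount factor $\gamma\in(0,1]$. A state–action pair (**SAP**) $z$ has a state $\mathrm{st}(z)$, a reward $r^z$ and a transition vector $p^z$. The optimality operator is
$$(TV)(s)=\max_{\mathrm{st}(z)=s}\Big\{r^z+\gamma\sum_i p^z_iV(i)\Big\}.$$
In a turn-based game, some states use a minimum instead. A SAP is **greedy** for $V$ if it attains the extremum. The **gap** at a state is the difference between the best and second-best expressions in braces.

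**Bellman Operators.** More generally, a **Bellman operator** with discount $\gamma$ is any map $T:\mathbb R^n\to\mathbb R^n$ such that
$$U\le V\ \Rightarrow\ TU\le TV,\qquad T(V+c\mathbf 1)=TV+\gamma c\mathbf 1\quad(c\in\mathbb R).$$
This includes MDPs with infinite action sets, rectangular robust MDPs, entropy-regularized MDPs and concurrent zero-sum games. The two properties imply
$$\gamma\min(U-V)\,\mathbf 1\le TU-TV\le\gamma\max(U-V)\,\mathbf 1. \tag{1}$$

**Solutions and Residuals.** Write $\mathrm{sp}(V)=\max V-\min V$ and
$$\mathrm{res}(V)=\mathrm{sp}(TV-V).$$
A **solution** is a vector $h$ with $\mathrm{res}(h)=0$. For $\gamma<1$, the solutions are the optimal values $V^*$ plus constants. For $\gamma=1$, they are the bias vectors, which satisfy $Th=h+\rho\mathbf 1$ for the optimal gain $\rho$. A finite MDP with diameter $D$ and rewards in $[0,1]$ has a solution of span at most $D$ for every $\gamma$ (cf. Jaksch, Ortner and Auer, 2010).

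**Algorithms.** All algorithms start from $V_0=0$.

- **Standard VI** is $V_{t+1}=TV_t$.
- **Damped VI** is $V_{t+1}=(V_t+TV_t)/2$. This is the usual aperiodicity transformation. Some such device is needed, since reward noise cannot make a periodic chain aperiodic.
- **Restarted anchored VI** runs in epochs. From an anchor $U_0$, it computes $U_k=(2U_0+k\,TU_{k-1})/(k+2)$ for $k=1,2,\dots$. The first $U_k$ with $\mathrm{res}(U_k)\le\mathrm{res}(U_0)/2$ becomes the next anchor.

Each uses one evaluation of $T$ per iteration and has no parameter to tune. All three are **averaging methods**: up to a constant vector, $V_{t+1}$ is a convex combination of $V_0,\dots,V_t,TV_0,\dots,TV_t$.

**Perturbed Rewards.** A density $f$ is unimodal if each set $\{f>y\}$ is an interval. Uniform, Gaussian and Laplace densities are examples. We consider two models. In both, the noise variables are independent and have unimodal densities bounded by $\phi$.

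- **State noise.** $TV=\xi+T_0V$, where $T_0$ is an arbitrary Bellman operator and $\xi$ has one noise variable per state. We set $\Phi=n\phi$.
- **SAP noise.** In an arbitrary MDP or turn-based game with $m<\infty$ SAPs, each reward receives its own noise variable. We set $\Phi=m\phi$.

Transitions are never perturbed. Our goal is to bound the probability of the following event.

**Definition 2.1.** For $H,K>0$, the operator $T$ is **$(H,K)$-ill-conditioned** if it has a solution $h$ with $\mathrm{sp}(h)\le H$ for which the following error bound fails:
$$\min\{\mathrm{sp}(V-h),\,H\}\le K\,\mathrm{res}(V)\qquad\text{for all }V\in\mathbb R^n. \tag{2}$$

## 3 Reward Sensitivity and Pinned Values

We first bound the derivative of the optimal values with respect to the rewards. We then introduce a one-parameter family of values that controls perturbations of finite size. The proofs are in Appendix B.

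**Reduction to Uniform Noise.** Both noise models are mixtures of a simpler one.

**Lemma 3.1.** *In either model there is a random variable $Y$ with the following property. Given $Y$, we have $T=\xi+T_0$ for a fixed Bellman operator $T_0$, and the $\xi_s$ are independent and uniform on intervals $I_s$. Moreover, $\mathbb E\sum_s1/|I_s|\le\Phi$.*

For the rest of this section, let $\gamma<1$, let $\xi$ be uniform on the box $\prod_sI_s$, and put $\Phi_0=\sum_s1/|I_s|$. Let $V_\xi$ be the fixed point of $\xi+T_0$.

**Sensitivity of the Optimal Values.** For a stochastic matrix $P$, define
$$G=(I-\gamma P)^{-1},\qquad \mathcal K_\gamma(P)=\operatorname{tr}G-\frac1{1-\gamma}.$$
This is a discounted version of Kemeny's constant. Let $e_s$ denote the $s$th unit vector.

**Lemma 3.2.** *We have $0\le G_{is}\le G_{ss}$ for all $i,s$, and $\sum_s(1-\gamma)G_{ss}\ge1$. Furthermore,*
$$\mathcal K_\gamma(P)=\sum_s(G_{ss}-G_{is})\quad\text{for every }i,\qquad\qquad\sum_s\mathrm{sp}(Ge_s)\le2\,\mathcal K_\gamma(P).$$

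The term $G_{ss}-G_{is}$ is the derivative of $V(s)-V(i)$ with respect to the reward at $s$. This difference is monotone in that reward, and it is bounded by the span. Its derivative therefore cannot be large for many values of the reward.

**Lemma 3.3.** *The map $\xi\mapsto V_\xi$ is Lipschitz. At almost every $\xi$, its derivative is $G=(I-\gamma P_\xi)^{-1}$, where $\gamma P_\xi$ is the derivative of $T_0$ at $V_\xi$ and $P_\xi$ is stochastic. For every $R>0$,*
$$\mathbb E\big[\mathcal K_\gamma(P_\xi)\,\mathbb 1\{\mathrm{sp}(V_\xi)\le R\}\big]\le2R\Phi_0 .$$

**Pinned Values.** A derivative does not detect nearly optimal policies, which can hold VI away from the solution for a long time. To control them, we fix the value of one state and charge $\lambda$ per step at all the others.

**Definition 3.4.** For a state $s$ and $\lambda\in\mathbb R$, the **pinned values** $u^s(\lambda)$ are the unique vector $u$ with
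$$u(s)=0,\qquad u(i)=\xi_i-\lambda+(T_0u)(i)\quad(i\ne s).$$

They exist by contraction, and they do not depend on $\xi_s$.

**Lemma 3.5.** *Fix any state $s$ and let $\lambda=(1-\gamma)V_\xi(s)$. Then $u^s(\lambda)=V_\xi-V_\xi(s)\mathbf 1$. For every $U\in\mathbb R^n$, with $\varepsilon=\mathrm{res}(U)$,*
$$\mathrm{sp}(U-V_\xi)\le\|u^s(\lambda-\varepsilon)-u^s(\lambda)\|_\infty+\|u^s(\lambda)-u^s(\lambda+\varepsilon)\|_\infty .$$

Thus a single curve controls residuals in all directions, and varying $\xi_s$ moves the solution along that same curve.

## 4 Main Result

Throughout this section, $\gamma\in(0,1]$ is arbitrary and $T$ is drawn from either noise model. Full proofs are in Appendix C.

**Theorem 4.1.** *For all $H,K>0$,*
$$\mathbb P\big(T\text{ is }(H,K)\text{-ill-conditioned}\big)\le\frac{68\,\Phi H}{K}.$$

*Proof strategy.* The argument has five steps.

**Step 1:** For $\gamma<1$, we fix all noise except $\xi_s$. Lemmas 3.2 and 3.3 bound the expected length of the pinned curve traced by the solution, summed over $s$.

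**Step 2:** A maximal inequality shows that this curve is steep, at any scale, only around a small set of levels $\lambda$.

**Step 3:** By Lemma 3.5, ill-conditioning forces the level $(1-\gamma)V_\xi(s)$ into this set for *every* $s$.

**Step 4:** A given level may barely respond to $\xi_s$, but the $n$ sensitivities sum to at least one. We use them as Jacobians in $n$ changes of variables.

**Step 5:** The resulting bound does not involve $\gamma$, so it passes to the limit $\gamma=1$. ∎

From now on, fix a failure probability $\eta\in(0,1)$ and a bound $H\ge1/\Phi$, and set
$$K=68\,\Phi H/\eta .$$

**Theorem 4.2.** *With probability at least $1-\eta$, the following holds. If $T$ has a solution $h$ with $\mathrm{sp}(h)\le H$, then $h$ is unique up to a constant, and for all $t\ge0$:*

*(a) Damped VI satisfies $\mathrm{sp}(V_t-h)\le H\,2^{-\lfloor t/N\rfloor}$ with $N=\lceil21K^2\rceil$.*

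*(b) If every SAP has self-loop probability at least $\theta\in(0,1)$, standard VI satisfies the same bound with $N=\lceil6K^2/(\gamma\theta)\rceil$.*

*(c) Restarted anchored VI satisfies $\mathrm{sp}(V_t-h)\le2KH\,2^{-\lfloor t/(16K)\rfloor}$.*

Under state noise, these bounds do not depend on the number of actions. They apply to continuous action sets and concurrent games, where there may be no action gap at all.

**Corollary 4.3.** *In a finite MDP, under the conditions of Theorem 4.2, the greedy policy of damped VI is $\epsilon$-optimal after*
$$O\Big(K^2\Big[\log\frac H\epsilon+\log\frac1{1-\gamma}\Big]\Big)\quad(\gamma<1),\qquad\qquad O\Big(K^2\log\frac H\epsilon\Big)\quad(\gamma=1)$$
*iterations, for $\epsilon\le H/2$. For restarted anchored VI, replace $K^2$ by $K$ and $H/\epsilon$ by $KH/\epsilon$.*

With SAP noise, the optimal policy is found exactly. For a unichain matrix $P$ with stationary distribution $\mu$, define the random target time
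$$t^*(P)=\max_i\sum_{s:\,\mu(s)>0}\mu(s)\,\mathbb E_i\tau_s ,$$
where $\tau_s\ge0$ is the first time the chain is at $s$. This is the expected time to reach a state drawn from $\mu$, from the worst start.

**Corollary 4.4.** *Consider SAP noise, and let $\mathcal E$ be the event that $T$ has a solution $h$ with $\mathrm{sp}(h)\le H$. Outside an event of probability at most $2\eta$, statements (a) and (b) hold on $\mathcal E$.*

*(a) There is a unique policy $\pi^*$ greedy for $h$, and it is optimal. It is the greedy policy of damped VI from iteration $O(K^2\log K)$ on, and of restarted anchored VI from iteration $O(K\log K)$ on.*

*(b) If $\gamma=1$, then $\pi^*$ is also the unique optimal policy for every discount factor $\beta$ with $0<1-\beta<\eta^2/(136\,\Phi^2H^2)$.*

*(c) If $\gamma=1$, then almost surely on $\mathcal E$ the policy $\pi^*$ is well defined and its transition matrix $P^*$ is unichain. Moreover, $\mathbb E[t^*(P^*)\,\mathbb 1_{\mathcal E}]\le4\Phi H$.*

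Finally, the product $n\phi H$ cannot be improved.

**Theorem 4.5.** *Let $n\ge2$, $\phi\ge1$ and $H\ge8$, and let the state noise be uniform on $[0,1/\phi]$. For each statement below, there is an $n$-state MDP with unperturbed rewards in $\{0,1\}$ that almost surely has a solution $h$ of span at most $H$ and satisfies the statement.*

*(a) For $\gamma=1$ and all $K>0$, the operator is $(H,K)$-ill-conditioned with probability at least $\frac17\min\{1,n\phi H/K\}$.*

*(b) Given $\gamma\in[1/2,1]$, let $N=\min\{1/(1-\gamma),\,n\phi H/8\}$. With probability at least $0.7$, every averaging method satisfies*
$$\mathrm{sp}(V_t-h)\ge\frac{N}{8n\phi}\,4^{-t/N}\qquad\text{for all }t .$$

Standard VI has time constant at most $1/(1-\gamma)$. Together with Theorems 4.2(c) and 4.5(b), this identifies $\min\{1/(1-\gamma),\,n\phi H\}$, up to constants, as the smoothed effective horizon of averaging methods.

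## 5 Discussion and Conclusion

**Comparison with Mustafin, Sheng and Baumann (2025).** Their theorem assumes a unique unichain optimal policy, and its rate depends on that policy and its gaps. Corollary 4.4 derives this structure from the perturbation, with polynomial constants. Theorem 4.2 goes further, since it does not need a unique optimal policy.

Our bounds are also consistent with the sublinear lower bound of Lee and Ryu (2025). That bound concerns the first $n-2$ iterations, whereas our time constants exceed $n$ when $\phi H\ge1$.

**Discussion on the Span and the Multichain Case.** Dependence on the span is unavoidable on every instance. By (1), $\mathrm{sp}(TV)\le\mathrm{sp}(V)+\mathrm{sp}(T0)$, so any averaging method has $\mathrm{sp}(V_t)\le t\,\mathrm{sp}(T0)$. With rewards in $[0,1]$, reaching error $\epsilon$ takes at least $\mathrm{sp}(h)-\epsilon$ iterations.

We allow arbitrarily many multichain policies. At $\gamma=1$, however, a solution exists only if the optimal gain is the same in all states. Some restriction of this kind is necessary. Appendix A gives a three-state MDP with state-dependent gain and bounded biases in which VI stays on a suboptimal policy arbitrarily long, for all small reward perturbations. This differs from the deterministic case, where Loff and Skomra (2026) handle state-dependent gains.

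**Limitations.** As usual in smoothed analysis, the results concern the perturbed instance. They show that slow reward vectors are rare. The lower bound in Theorem 4.5(b) covers averaging methods only. We do not claim that the quadratic bound for damped VI is tight.

**Conclusion.** For all but a small fraction of reward vectors, the convergence time of VI is polynomial in the number of states and the span of the optimal values, and logarithmic in the accuracy. One argument covers discounted and average rewards, one or two players, and arbitrary action sets.

## References

- M. Akian, S. Gaubert, A. Hochart. Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. *J. Math. Anal. Appl.*, 2018.
- M. Akian, S. Gaubert, U. Naepels, B. Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration. arXiv:2305.02458, 2023.
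- D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- A. Asadi, K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
- D. Bertsekas. A new value iteration method for the average cost dynamic programming problem. *SIAM J. Control Optim.*, 1998.
- M. Christ, M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.
- R. Cominetti, J. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*, 2014.
- A. Hochart. An accretive operator approach to ergodic zero-sum stochastic games. *J. Dyn. Games*, 2019.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
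- J. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.
- J. Lee, E. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
- B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
- B. Loff, M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.
- A. Mustafin, X. Sheng, D. Baumann. Revisiting value iteration: Unified analysis of discounted and average-reward cases. arXiv:2510.23914, 2025.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, 2017.
- P. Schweitzer, A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.*, 1979.
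- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.
- M. Zurek, Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
- M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A Details of the Examples

**Two rooms.** Let $\gamma=1$. The policy that always stays has gain $1$ and bias $h=(0,(r-1)/p)$. Switching has advantage $h(2)-1$ in the first room and $-h(2)-1$ in the second. Hence $h$ is a solution exactly when $|r-1|\le p$.

For $r=1-p/2$, these advantages are $-3/2$ and $-1/2$. Staying is greedy in both rooms whenever $x_t=V_t(1)-V_t(2)\in[0,1/2]$. Standard VI therefore gives $x_{t+1}=p/2+(1-p)x_t$, and $\mathrm{sp}(V_t-h)=1/2-x_t=(1-p)^t/2$.

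**State-dependent gain.** Let $\gamma=1$. Take a good and a bad absorbing state, with rewards $1$ and $0$. A third state has two SAPs. The safe SAP pays $0$ and leads to the good state. The risky SAP pays $1$, and leads to the bad state with probability $p$ and to the good state otherwise.

Perturb each reward by at most $1/4$. Only the safe SAP is gain-optimal. The risky SAP pays at least $1/2$ more immediately, while after $t$ iterations the values of the absorbing states differ by at most $3t/2$. So the risky SAP is greedy for all $t<1/(3p)$.

## B Proofs for Section 3

**Proof of Lemma 3.1.** For a noise variable $X$ with density $f$, draw $(X,Y)$ uniformly from the region under the graph of $f$. Given $Y=y$, the variable $X$ is uniform on the interval $\{f>y\}$, whose length we call $\ell(y)$. The density of $Y$ is $\ell(y)$, supported in $[0,\phi]$. Hence $\mathbb E[1/\ell(Y)]\le\phi$. Doing this independently for all variables proves the claim for state noise.

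For SAP noise, condition in the same way. At a state with $k$ SAPs, the noise $(X_1,\dots,X_k)$ is now uniform on a box with sides $\ell_1,\dots,\ell_k$. If $k\ge2$, condition further on $D=(X_2-X_1,\dots,X_k-X_1)$ and absorb $D$ into $T_0$. The common shift $\xi_s=X_1$ is then uniform on an interval $I_s$.

The density of $D$ is $|I_s|/\prod_j\ell_j$. Thus $\mathbb E[1/|I_s|]$ is at most the volume of the range of $D$, divided by $\prod_j\ell_j$. Every line in direction $\mathbf 1$ that meets the box meets one of its $k$ lower faces. On each such face, the map $X\mapsto D$ preserves volume. The range of $D$ therefore has volume at most $\sum_j\prod_{i\ne j}\ell_i$, so $\mathbb E[1/|I_s|]\le\sum_j1/\ell_j$. Averaging over the $\ell_j$ and summing over states gives $m\phi$. ∎

**Proof of Lemma 3.2.** Let $F(i,s)=\mathbb E_i[\gamma^{\tau_s}]\in[0,1]$. The strong Markov property gives
$$G_{is}=F(i,s)\,G_{ss},\qquad F(i,s)\ge F(i,j)F(j,s).$$
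Thus $0\le G_{is}\le G_{ss}$, and $d=1-F$ satisfies $d(i,s)\le d(i,j)+d(j,s)$.

Every row of $G$ sums to $1/(1-\gamma)$. So for every $i$,
$$\mathcal K:=\mathcal K_\gamma(P)=\sum_s(G_{ss}-G_{is})=\sum_sG_{ss}\,d(i,s)\ge0 .$$
In particular, $(1-\gamma)\operatorname{tr}G\ge1$.

Average the triangle inequality over $j$ with weights $w_j=G_{jj}/\operatorname{tr}G$. This gives
$$\max_id(i,s)\le\frac{\mathcal K}{\operatorname{tr}G}+\sum_jw_j\,d(j,s).$$
We have $\mathrm{sp}(Ge_s)=G_{ss}\max_id(i,s)$. Multiplying by $G_{ss}$ and summing over $s$ yields
$$\sum_s\mathrm{sp}(Ge_s)\le\mathcal K+\sum_jw_j\mathcal K=2\mathcal K .\qquad∎$$

**Proof of Lemma 3.3.** By (1), $T_0$ is a $\gamma$-contraction in the sup norm. Hence $V\mapsto V-T_0V$ is a Lipschitz bijection of $\mathbb R^n$, with Lipschitz inverse $\xi\mapsto V_\xi$.

Lipschitz maps of $\mathbb R^n$ are differentiable almost everywhere and send null sets to null sets. So for almost every $\xi$, the inverse is differentiable at $\xi$ and $T_0$ is differentiable at $V_\xi$. The two properties of a Bellman operator make the latter derivative nonnegative with row sums $\gamma$. The chain rule gives the formula for $G$.

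We use the following change of variables. If $f$ is nondecreasing and Lipschitz and $A$ is a Borel set, then
$$\int f'(x)\,\mathbb 1\{f(x)\in A\}\,dx\le|A| . \tag{3}$$

Fix $s$ and the other coordinates $\xi_{-s}$, and view $f=V_\xi(s)-V_\xi(1)$ as a function of $\xi_s$. By Fubini's theorem, for almost every $\xi_{-s}$ its derivative is $G_{ss}-G_{1s}\ge0$ almost everywhere. The event $\mathrm{sp}(V_\xi)\le R$ implies $|f|\le R$. By (3),
$$\mathbb E\big[(G_{ss}-G_{1s})\,\mathbb 1\{\mathrm{sp}(V_\xi)\le R\}\big]\le2R/|I_s| .$$
Sum over $s$ and apply Lemma 3.2 with $i=1$. ∎

**Proof of Lemma 3.5.** Put $u=V_\xi-V_\xi(s)\mathbf 1$. The equation $V_\xi=\xi+T_0V_\xi$ becomes
$$\xi+T_0u-u=\lambda\mathbf 1,$$
so $u=u^s(\lambda)$.

Let $u'=U-U(s)\mathbf 1$, $b=\xi+T_0u'-u'$ and $w=u'-u$. Then $\mathrm{sp}(b)=\varepsilon$, $w(s)=0$, and
$$b-\lambda\mathbf 1=T_0u'-T_0u-w .$$
By (1), at a maximizer of $w$ the right side is at most $(\gamma-1)\max w\le0$. Similarly, at a minimizer it is at least $0$. Since $\mathrm{sp}(b)=\varepsilon$, every entry of $b$ lies in $[\lambda-\varepsilon,\lambda+\varepsilon]$.

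In particular, $u'(i)\le\xi_i-(\lambda-\varepsilon)+(T_0u')(i)$ for $i\ne s$. The right side defines a monotone contraction on vectors vanishing at $s$, with fixed point $u^s(\lambda-\varepsilon)$. Iterating it from $u'$ gives $u'\le u^s(\lambda-\varepsilon)$. In the same way, $u'\ge u^s(\lambda+\varepsilon)$. These inequalities bound $\max w$ and $-\min w$, whose sum is $\mathrm{sp}(U-V_\xi)$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** The set of ill-conditioned reward vectors is a projection of a $\sigma$-compact set, so it is measurable. In Steps 1–4, let $\gamma<1$ and condition as in Lemma 3.1. Write $B$ for the event that $T$ is $(H,K)$-ill-conditioned.

**Step 1.** Fix a state $s$ and the coordinates $\xi_{-s}$, and let $x=\xi_s$ range over $I_s$. For almost every $\xi_{-s}$, the derivative formula of Lemma 3.3 holds at almost every $x$. The function
$$\lambda(x)=(1-\gamma)V_\xi(s)$$
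is then Lipschitz and strictly increasing, with $\lambda'(x)=(1-\gamma)G_{ss}\ge1-\gamma$.

By Lemma 3.5, the $i$th coordinate of $u^s(\lambda(x))$ is $V_\xi(i)-V_\xi(s)$. Its derivative $G_{is}-G_{ss}$ lies in $[-\mathrm{sp}(Ge_s),0]$. Each coordinate is thus monotone, so
$$J=\{x\in I_s:\ \|u^s(\lambda(x))\|_\infty\le H\}\qquad\text{and}\qquad\Lambda=\lambda(J)$$
are intervals, possibly empty. Note that $\mathrm{sp}(V_\xi)\le H$ implies $x\in J$, which in turn implies $\mathrm{sp}(V_\xi)\le2H$.

Let $\nu_s$ be the image under $\lambda$ of the measure $\mathrm{sp}(Ge_s)\,\mathbb 1_J(x)\,dx$. It is finite and has no atoms. For $\lambda_1<\lambda_2$ in $\Lambda$,
$$\|u^s(\lambda_1)-u^s(\lambda_2)\|_\infty\le\nu_s([\lambda_1,\lambda_2]). \tag{4}$$
By Lemma 3.2 and by Lemma 3.3 with $R=2H$,
$$\sum_s\frac{\mathbb E\,\nu_s(\mathbb R)}{|I_s|}\le\mathbb E\Big[\mathbb 1\{\mathrm{sp}(V_\xi)\le2H\}\sum_s\mathrm{sp}(Ge_s)\Big]\le8H\Phi_0 . \tag{5}$$

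**Step 2.** Let $E_s$ be the set of $y\in\Lambda$ that satisfy at least one of the following:

- $[y-H/K,\ y+H/K]\not\subset\Lambda$;
- $\nu_s((y-\varepsilon,y+\varepsilon))>K\varepsilon$ for some $\varepsilon>0$.

This set depends only on $\xi_{-s}$. The points of $\Lambda$ satisfying the first condition have measure at most $2H/K$.

The second condition defines an open subset of $\mathbb R$. Any compact subset of it is covered by finitely many of the corresponding intervals. In a minimal subcover, no point lies in more than two intervals. Each interval has length $2\varepsilon$, which is less than $2/K$ times its $\nu_s$-measure. Their total length is thus at most $4\nu_s(\mathbb R)/K$. Therefore
$$|E_s|\le\frac{2H+4\nu_s(\mathbb R)}K . \tag{6}$$

**Step 3.** We claim that $B$ implies $y:=\lambda(\xi_s)\in E_s$. On $B$ we have $\mathrm{sp}(V_\xi)\le H$, so $y\in\Lambda$. There is also a vector $U$ whose residual $\varepsilon$ satisfies
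$$K\varepsilon<\min\{\mathrm{sp}(U-V_\xi),\,H\}.$$
Here $\varepsilon>0$, because solutions are unique up to constants when $\gamma<1$.

Suppose that $y\notin E_s$. Then $[y-\varepsilon,y+\varepsilon]\subset\Lambda$. Lemma 3.5 and (4) give
$$\mathrm{sp}(U-V_\xi)\le\nu_s([y-\varepsilon,y+\varepsilon])\le K\varepsilon,$$
a contradiction.

**Step 4.** By Step 3, (3) and (6),
$$\mathbb E\big[(1-\gamma)G_{ss}\mathbb 1_B\,\big|\,\xi_{-s}\big]\le\frac1{|I_s|}\int_{I_s}\lambda'(x)\,\mathbb 1\{\lambda(x)\in E_s\}\,dx\le\frac{2H+4\nu_s(\mathbb R)}{K\,|I_s|}.$$
Since $\sum_s(1-\gamma)G_{ss}\ge1$, summing over $s$ and using (5) yields
$$\mathbb P(B)\le\frac{2H\Phi_0+32H\Phi_0}{K}.$$
Averaging over $Y$ gives $\mathbb P(B)\le34\,\Phi H/K$ for every $\gamma<1$.

**Step 5.** Now let $\gamma=1$. For $\beta\in(0,1)$, put $T^\beta V=T(\beta V)$. This is a Bellman operator with discount $\beta$, drawn from the same noise model. Let $V^\beta$ be its fixed point and $\mathrm{res}_\beta$ its residual.

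Suppose $Th=h+\rho\mathbf 1$, with $h$ normalized so that $0\le h\le H\mathbf 1$. Put $W=h+\frac{\rho}{1-\beta}\mathbf 1$. Since $\beta h\le h$, we have $T^\beta W\le W$. Since $\beta(h-H\mathbf 1)\ge h-H\mathbf 1$, we have $T^\beta(W-H\mathbf 1)\ge W-H\mathbf 1$. Hence $W-H\mathbf 1\le V^\beta\le W$, and
$$\mathrm{sp}(V^\beta)\le2H . \tag{7}$$

Fix a sequence $\beta_k\uparrow1$, and let $B_k$ be the event that $T^{\beta_k}$ is $(2H,K)$-ill-conditioned. By Step 4 and Fatou's lemma,
$$\mathbb P(\liminf_kB_k)\le68\,\Phi H/K .$$
Outside this event, $B_k$ fails along a subsequence. If $T$ has a solution $h$ of span at most $H$, then by (7), along that subsequence,
$$\min\{\mathrm{sp}(U-V^{\beta_k}),\,2H\}\le K\,\mathrm{res}_{\beta_k}(U)\qquad\text{for all }U .$$
The right side tends to $K\,\mathrm{res}(U)$. Taking $U=h$ shows that $\mathrm{sp}(h-V^{\beta_k})\to0$. Passing to the limit for general $U$ gives (2). ∎

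**Proof of Theorem 4.2.** By Theorem 4.1, we may assume that (2) holds. Uniqueness follows by applying (2) to another solution.

By (1), $T$ induces a nonexpansive map on $\mathbb R^n/\mathbb R\mathbf 1$ with norm $\mathrm{sp}$, and $h$ is a fixed point of this map. Every ball around $h$ is convex and invariant. All iterates therefore satisfy $\mathrm{sp}(V_t-h)\le H$, and (2) gives
$$\mathrm{sp}(V_t-h)\le K\,\mathrm{res}(V_t). \tag{8}$$

We use the following theorem of Cominetti, Soto and Vaisman (2014). If $S$ is a nonexpansive self-map of a bounded convex subset $C$ of a normed space, and $x_{t+1}=(1-\alpha)x_t+\alpha Sx_t$ with $x_0\in C$ and $\alpha\in(0,1)$, then
$$\|Sx_t-x_t\|\le\frac{\operatorname{diam}C}{\sqrt{\pi\alpha(1-\alpha)t}} .$$

*(a)* Start at any iterate, with error $R$, and let $C$ be the ball of radius $R$ around $h$. After $N$ more iterations the residual is at most $4R/\sqrt{\pi N}$. By (8), the error is at most $4KR/\sqrt{\pi N}\le R/2$.

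*(b)* Put $\alpha=1-\gamma\theta$ and $SV=(TV-\gamma\theta V)/\alpha$. The self-loops make $S$ a Bellman operator. It has the same solutions as $T$, and $T=(1-\alpha)I+\alpha S$. Starting from error $R$, after $N$ iterations the residual of $T$ is at most
$$\frac{2\alpha R}{\sqrt{\pi\alpha\gamma\theta N}}\le\frac{2R}{\sqrt{\pi\gamma\theta N}}\le\frac R{2K}.$$
By (8), the error has halved.

*(c)* Consider an epoch, and let $R=\mathrm{sp}(U_0-h)$. We recall the standard estimate for anchored iteration (Sabach and Shtern, 2017; Lee and Ryu, 2025). All $U_k$ and $TU_k$ are within $R$ of $h$. With $d_k=\mathrm{sp}(U_k-U_{k-1})$, subtracting consecutive updates gives
$$d_1\le\frac{2R}3,\qquad d_{k+1}\le\frac{k+1}{k+3}\,d_k+\frac{4R}{(k+2)(k+3)} .$$
By induction, $d_k\le4R/(k+2)$. Therefore
$$\mathrm{res}(U_k)\le\frac2{k+2}\,\mathrm{sp}(TU_k-U_0)+d_k\le\frac{8R}{k+2}\le\frac{8K}{k+2}\,\mathrm{res}(U_0),$$
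where the last step uses (8). Each epoch thus ends within $16K$ iterations.

The initial residual is at most $2H$. After $j$ epochs, the anchor has residual at most $2H2^{-j}$, and hence error at most $2KH2^{-j}$. Later iterates stay in the ball of this radius. ∎

**Proof of Corollary 4.3.** A policy greedy for $V$ loses at most $\mathrm{res}(V)/(1-\gamma)$ in discounted value. When $\gamma=1$, it loses at most $\mathrm{res}(V)$ in gain (Puterman, 1994, Sections 6.6 and 8.5). By (1), $\mathrm{res}(V)\le2\,\mathrm{sp}(V-h)$. Now apply Theorem 4.2. ∎

**Proof of Corollary 4.4.** Put $\delta=\eta/\Phi$, so that $\delta\le H$. We first bound the gaps by the usual isolation argument, as in Loff and Skomra (2024).

Let $\gamma<1$, and suppose that some state has gap less than $\delta$ at $V^*$. Then that state has a SAP $z$ within $\delta$ of the best, while a different SAP is greedy. Deleting $z$ leaves $V^*$ unchanged. The fixed point of the model without $z$ does not depend on $r^z$. So $r^z$ lies in an interval of length $\delta$ determined by the other rewards. By a union bound over $z$, this has probability at most $m\phi\delta=\eta$.

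For $\gamma=1$, add this small-gap event for $T^{\beta_k}$ to $B_k$ in Step 5. The exceptional probability becomes at most $2\eta$. Along the remaining subsequence, $\mathrm{sp}(V^{\beta_k}-h)\to0$, so all gaps at $h$ are at least $\delta$.

Thus, for every $\gamma$, outside an event of probability at most $2\eta$, both (2) and the gap bound hold on $\mathcal E$.

*(a)* The policy $\pi^*$ greedy for $h$ is unique, and a policy greedy for a solution is optimal. Replacing $h$ by $V$ changes the comparison between two SAPs by at most $\mathrm{sp}(V-h)$. Hence $\pi^*$ is the only greedy policy whenever $\mathrm{sp}(V-h)<\delta$. Since $H/\delta=K/68$, the iteration bounds follow from Theorem 4.2.

*(b)* Let $U=\beta V^\beta$. Then $TU-U=(1-\beta)V^\beta$. By (7),
$$K\,\mathrm{res}(U)\le2KH(1-\beta)<\delta\le H .$$
By (2), $\mathrm{sp}(U-h)<\delta$. So $\pi^*$ is the only policy greedy for $U$ under $T$. Equivalently, it is the only policy greedy for $V^\beta$ under $T^\beta$.

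*(c)* Letting $\eta\to0$ shows that, almost surely on $\mathcal E$, the policy $\pi^*$ is well defined and is the only greedy policy at $V^\beta$ for all $\beta$ close to one. For such $\beta$, the derivative of $T^\beta$ at $V^\beta$ is $\beta P^*$. Lemmas 3.1 and 3.3, inequality (7) and Fatou's lemma give
$$\mathbb E\big[\mathbb 1_{\mathcal E}\liminf_k\mathcal K_{\beta_k}(P^*)\big]\le4\Phi H .$$

With $G=(I-\beta P^*)^{-1}$, the proof of Lemma 3.2 shows that for every $i$,
$$\mathcal K_\beta(P^*)=\sum_sG_{ss}\,(1-\mathbb E_i\beta^{\tau_s}),$$
and all terms are nonnegative. If $i$ and $s$ were in different recurrent classes, the term for $s$ would diverge as $\beta\to1$. Hence $P^*$ is almost surely unichain on $\mathcal E$.

For recurrent $s$, we have $(1-\beta)G_{ss}\to\mu(s)$ and $(1-\mathbb E_i\beta^{\tau_s})/(1-\beta)\to\mathbb E_i\tau_s$. The limit inferior above is therefore at least $t^*(P^*)$. ∎

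**Proof of Theorem 4.5.** Let $L=H/4\ge2$, and let $\beta\in[1/2,\gamma]$ be chosen below. Every SAP leads to state $1$ with probability $1-\beta/\gamma$. With the remaining probability, it acts as follows.

- The SAP "stay" has reward $1$ and keeps the current state.
- For each state $j$, the SAP "aim at $j$" has reward $0$. It moves to $j$ with probability $1/L$ and otherwise keeps the current state.

The perturbed operator is
$$(TV)(s)=1+\xi_s+(\gamma-\beta)V(1)+\beta V(s)+\Big[\frac{\beta(\max V-V(s))}L-1\Big]_+ .$$

Let $a$ and $b$ be the states with the largest and second-largest noise, and put $\Delta=\xi_a-\xi_b$. For uniform variables, $\mathbb P(\phi\Delta>x)=(1-x)^n$ when $x\in[0,1]$.

Write $D_s(V)=V(a)-V(s)$. If $D_s(V)\ge0$ for all $s$, then
$$D_s(TV)=\xi_a-\xi_s+\beta D_s(V)-\big[\beta D_s(V)/L-1\big]_+\ \ge0 . \tag{9}$$

*(a)* Take $\beta=\gamma=1$. By (9), any $h$ with $D_s(h)=L(1+\xi_a-\xi_s)$ for $s\ne a$ is a solution. Its span is at most $2L\le H$.

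Obtain $V$ from $h$ by raising the value of $b$ to $h(a)$. Then $\mathrm{sp}(V-h)\ge L$ and $\mathrm{res}(V)=\Delta$. So $T$ is ill-conditioned whenever $\Delta<L/K$. This has probability at least
$$1-e^{-n\phi L/K}\ge\tfrac17\min\{1,n\phi H/K\}.$$

*(b)* Take $\beta=1-1/N$. Since $N\ge2$, this lies in $[1/2,\gamma]$. Up to a constant vector, $T$ is a Bellman operator with discount $\beta<1$. So it has a solution $h$, unique up to constants, and $T^k0\to h$ in span. By (9), $D_s(h)\ge0$ and
$$[\beta D_s(h)/L-1]_+\le\xi_a-\xi_s\le1 .$$
Hence $\mathrm{sp}(h)\le2L/\beta\le H$.

With probability at least $7/8-e^{-2}>0.7$, we have $1/(8n\phi)\le\Delta\le2/(n\phi)$. On this event $N\Delta\le L$. Define
$$C_k=\{V:\ D_s(V)\ge0\text{ for all }s,\ \ D_b(V)\le(1-\beta^k)N\Delta\}.$$
These sets are convex, increasing in $k$, and invariant under adding constants. Also, $0\in C_0$.

On $C_k$, the bracket in (9) vanishes for $s=b$. It follows that $TC_k\subset C_{k+1}$ and that $D_b(T^k0)=(1-\beta^k)N\Delta$. In particular, $D_b(h)=N\Delta$.

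By induction, every averaging method has $V_t\in C_t$. Therefore
$$\mathrm{sp}(V_t-h)\ge D_b(h)-D_b(V_t)\ge\beta^tN\Delta\ge\frac N{8n\phi}\,4^{-t/N},$$
where we used $(1-1/N)^N\ge1/4$ for $N\ge2$. ∎
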